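\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sharpness of the second moment in the turnpike property for particle systems with Lipschitz feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herty and Zhou proved an exponential turnpike estimate for the second moment of particle systems steered by a feedback with a prescribed Lipschitz bound $C_B$. We show that, in dimension $d\geq2$, their assumptions imply no such estimate for any moment of order $p>2$. For given $C_B$ and $\varepsilon>0$, we construct an example with no interaction, a quadratic control cost and a smooth nonconvex state cost. Its optimal mean-field solutions approach the target exponentially fast in $\mathcal W_2$. At the same time, their $\mathcal W_p$ distance from the target is at least $c\,e^{(1-2/p-\varepsilon)C_Bt}$ on a fixed fraction of every long horizon. In the $N$-particle problem, for horizons larger than a multiple of $\log N$, every optimal control sends some particle to distance $c\,N^{1/2-\varepsilon}$. Both exponents are optimal up to $\varepsilon$ for systems without interaction.
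\end{abstract}

\noindent\textbf{Keywords:} Exponential turnpike property, mean-field optimal control, Lipschitz feedback, lower bounds

\noindent\textbf{AMS subject classification:} 93C20, 35Q89, 49K15

\section{Introduction}

An optimal control problem has the exponential turnpike property if its solutions are exponentially close to a steady state outside of boundary layers, uniformly in the time horizon. For nonlinear finite-dimensional problems, this has been derived from the optimality system \cite{TZ} and by comparison with suboptimal controls \cite{EGPZ}.

Here we are interested in systems of many particles and in their mean-field limit. For such systems, closeness to the steady state can be measured on average or particle by particle, and the two notions are not equivalent as the particle number $N$ grows. We work in the framework of Fornasier and Solombrino \cite{FS}, where all particles are steered by one feedback with a prescribed Lipschitz bound $C_B$.

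An integral turnpike property for mean-field problems was obtained by Gugat, Herty and Segala \cite{GHS}. Herty and Zhou \cite[Theorems 4.3 and 4.4]{HZ} used strict dissipativity, quadratic upper bounds for the cost and a stabilizing comparison feedback to prove
\begin{equation}\label{HZ}
\int|z|^2\,d\mu(t,z)\leq C_2e^{-\alpha t}\int|z|^2\,d\mu_0(z).
\end{equation}
Here $\mu$ is the optimal distribution, the target is the origin, and the constants do not depend on $N$ or on the horizon $T$. Their method was extended to second-order and hydrodynamic models in \cite{HZ2}. Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST} treat general nonlinear dynamics under second-order conditions, without a Lipschitz bound on the control. These exponential estimates are all of mean-square type.

Constraints on the values of the control can destroy uniform turnpike estimates altogether \cite[Remark 4.3]{BCST}. Bonnet and Rossi \cite{BR1,BR2} studied when optimal mean-field controls are Lipschitz continuous, and gave examples where they are not. We know of no earlier example in which \eqref{HZ} holds while higher moments grow exponentially.

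It is natural to ask whether \eqref{HZ} extends to higher moments, or at least whether the optimal particles stay in a bounded set. Without interaction, \eqref{HZ} and the bound on the control give
\begin{equation}\label{trivial}
\mathcal W_p(\mu(t),\delta_0)\leq Ce^{(1-2/p)C_Bt}\quad(p\geq2),\qquad \max_i|z_i(t)|\leq C\sqrt N
\end{equation}
for bounded initial data. We show that these crude bounds are essentially attained. Let $d\geq2$, $C_B>0$ and $\varepsilon>0$. We construct a problem satisfying the assumptions of \cite{HZ}, and the estimate \eqref{HZ}, with the following properties.

(1) There are uniformly bounded initial data such that, for $T\geq C\log N$, every optimal control moves some particle to distance $cN^{1/2-\varepsilon}$. Thus the equi-compactness of the supports noted after \cite[Theorem 4.3]{HZ}, which is true for fixed $T$, is not uniform in $T$.

(2) There are a compactly supported $\mu_0$ and $\theta>0$ such that, for large $T$, every optimal mean-field solution satisfies
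$$
\mathcal W_p(\mu(t),\delta_0)\geq c\,e^{(1-2/p-\varepsilon)C_Bt},\qquad 2\leq p\leq\infty,\quad 0\leq t\leq\theta T.
$$
Hence the power $2$ in \eqref{HZ} cannot be replaced by any fixed $p>2$.

In the example the interaction kernel is zero and the control cost is $|u|^2$. The state cost is smooth and comparable to $|z|^2$. It is not convex, and it depends on $C_B$ and $\varepsilon$. If each particle had its own control, each would satisfy \eqref{HZ}. The escape is therefore caused by the Lipschitz constraint alone.

The idea is as follows. When two particles separate at the largest admissible rate, the feedback is determined on the segment between them. This rigidity of Lipschitz maps is well known, see e.g. \cite{Ci}. We design the cost so that a pair of heavy particles wants to separate in this way before it returns to the origin. It then carries all lighter particles outward and across an expensive region. Beyond that region, the next pair faces the same situation on a larger scale. Optimality is checked by the classical method of calibrations. The main point is to make the loss of mass from one pair to the next only slightly larger than the square of the gain in scale.

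Section \ref{S2} contains the setting and the upper bounds. The trajectories and the cost are constructed in Section \ref{S3}. In Section \ref{S4} we show that optimal solutions follow these trajectories. Appendix \ref{SA} verifies that they are generated by an admissible control. Our main results are Theorem \ref{thmN} for the particle system and Theorem \ref{thmMF} for the mean-field problem.

\section{Preliminaries}\label{S2}

For a compactly supported probability measure $\mu_0$ on $\mathbb R^d$, the problem $\mathcal Q(0,T,\mu_0)$ of \cite{HZ} is
\begin{gather*}
\min_{u\in\mathcal F}\int_0^T\!\!\int\Big(L(z)+\Psi(u(t,z))\Big)\,d\mu(t,z)\,dt,\\
\partial_t\mu+\nabla_z\cdot\big((P*\mu+u)\mu\big)=0,\qquad\mu(0)=\mu_0.
\end{gather*}
The particle problem $\mathcal Q_N(0,T,z^0)$ is the case $\mu_0=\frac1N\sum_i\delta_{z_i^0}$, for which $\mu(t)=\frac1N\sum_i\delta_{z_i(t)}$.

\begin{definition}
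The set $\mathcal F$ consists of the Carath\'eodory vector fields $u$ with
$$
|u(t,0)|+\|u(t,\cdot)\|_{Lip}\leq C_B\qquad\text{for a.e. }t.
$$
A control $u\in\mathcal F$ is $\kappa$-optimal if its cost exceeds the minimum by at most $\kappa$.
\end{definition}

Our examples belong to the following special case of \cite[Assumption 2.1]{HZ}.

\begin{assumption}\label{ass}
We have $P=0$ and $\Psi(u)=|u|^2$. The function $L\in C^\infty(\mathbb R^d)$ satisfies $C_D|z|^2\leq L(z)\leq C_L|z|^2$ on $\mathbb R^d$, with $0<C_D\leq1$.
\end{assumption}

In this case $\mu(t)$ is the push-forward of $\mu_0$ by the flow of $u$. Minimizers exist by the direct method, as in \cite{FS}. We do not need their uniqueness. Recall that $\mathcal W_p(\mu,\delta_0)$ is the norm of $|z|$ in $L^p(\mu)$, for $p\leq\infty$.

\begin{remark}\label{scaling}
Replacing $u(t,z)$, $L$, $T$ by $C_Bu(C_Bt,z)$, $C_B^2L$, $T/C_B$ transforms a problem with control bound $1$ into an equivalent one with bound $C_B$. We therefore take $C_B=1$ in all proofs and in the construction. Then every $u\in\mathcal F$ satisfies
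\begin{equation}\label{speed}
|u|\leq\max\{1,|z|\}.
\end{equation}
\end{remark}

The next lemma is the estimate of \cite{HZ}, with an extra term for nearly optimal controls. We include the short proof for our case.

\begin{lemma}\label{L2}
Under Assumption \ref{ass}, there are $C_2,\alpha>0$, depending only on $C_D,C_L,C_B$, such that for every $\kappa$-optimal control the moment $\mathcal M(t)=\int|z|^2d\mu(t,z)$ satisfies
$$
\mathcal M(t)\leq C_2\big(e^{-\alpha t}\mathcal M(0)+\kappa\big),\qquad0\leq t\leq T.
$$
\end{lemma}

\begin{proof}
Let $f(t)$ be the running cost and $G(t)=\int_t^Tf$. Switching to the control $-z$ at time $t$ shows that $G(t)\leq C_0\mathcal M(t)+\kappa$, where $C_0=(C_L+1)/2$. Hence $G'\leq-C_D\mathcal M\leq-\alpha(G-\kappa)$ with $\alpha=C_D/C_0$, and so $G(t)\leq C_0e^{-\alpha t}\mathcal M(0)+\kappa$. Moreover, $\mathcal M+|\mathcal M'|\leq2f/C_D$. This gives $\mathcal M(t)\leq2G(t-1)/C_D$ for $t\geq1$, and $\mathcal M(t)\leq\mathcal M(0)+2G(0)/C_D$ for $t\leq1$.
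\end{proof}

If $\mu_0$ is supported in $\{|z|\leq R_0\}$ with $R_0\geq1$, then $\mu(t)$ is supported in $\{|z|\leq R_0e^{C_Bt}\}$. For optimal solutions and $p\geq2$, interpolation yields
\begin{equation}\label{upper}
\mathcal W_p(\mu(t),\delta_0)\leq C_2^{1/p}R_0\,e^{(1-2/p)C_Bt-\alpha t/p}.
\end{equation}
For $N$ particles we also have $\max_i|z_i(t)|^2\leq N\mathcal M(t)\leq C_2R_0^2N$. This proves \eqref{trivial}. By \eqref{upper}, the moments of order $p<2+\alpha/C_B$ do decay. So no single cost can serve as an example for all $p>2$.

\section{Construction of the example}\label{S3}

Let $d\geq2$ and write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. We call $|y|/|x|$ the \emph{slope} of $z$. The construction has one large parameter $\tau$, and we put
$$
R=e^{10},\qquad\lambda=e^{20},\qquad A=e^\tau/\lambda,\qquad S_k^\pm(x,y)=A^k(x,\pm y).
$$
From now on, $c$ and $C$ are positive constants that depend at most on $d$, and $\tau$ is taken large compared with them. Constants $c'$ and $C'$, as well as $C_L$, $C_2$ and $\alpha$, may depend on $\tau$. No constant depends on $T$ or $N$.

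\subsection{Reference trajectories}

Choose a smooth $\tau$-periodic function $h:\mathbb R\to[\frac12,1]$, whose restriction to $[-60,0]$ is independent of $\tau$, such that
$$
h=1\ \text{ on }[-10,\tau-60],\qquad\int_{-60}^{-10}(1-h)\,dt=20.
$$
Define
$$
\xi(t)=R\exp\int_0^th(s)\,ds,\qquad F(x,y)=\big(h(\xi^{-1}(x))\,x,\ y\big)\quad(x>0).
$$
Then $\xi(t+\tau)=A\xi(t)$. The field $F$ commutes with $S_k^\pm$, has Lipschitz constant at most $C$, and satisfies $|z|/2\leq|F(z)|\leq|z|$. Also $2F=\nabla\Phi$ for a function $\Phi$ with $0\leq\Phi\leq|z|^2$.

We define a curve $\gamma$ in the plane of the first two coordinates. Its \emph{outgoing part} is the orbit of $F$ given by
$$
\gamma(t)=(\xi(t),Re^t),\qquad t\leq\tau+1.
$$
Its slope is nondecreasing, equals $1$ on $[-10,\tau-60]$, and equals $\lambda$ on $[\tau-10,\tau+1]$.

For $t\geq\tau+1$ we solve $\dot\gamma=H(t)\gamma$. Let $J$ be the counterclockwise rotation by $\pi/2$, and let $H_\infty=-\frac18\operatorname{diag}(1,2)$. The matrix $H(t)$ passes from $I$ to $I/8$ during $[\tau+1,\tau+2]$, and from $I/8$ to $J/8$ during $[\tau+2,\tau+3]$. It stays at $J/8$ until $\arg\gamma=\pi-\frac25$. It then passes to $H_\infty$ in one unit of time and stays there. Each passage is a convex interpolation by a fixed smooth step function that is strictly increasing on the unit interval.

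The phase $H=J/8$ lasts less than $10$ units of time, so $H=H_\infty$ for $t\geq\tau+14$. During the last passage the argument increases by at most $\frac18$, so the slope at its end lies in $[\frac14,\frac12]$. The singular values of $H$ are at least $\frac1{24}$. The coordinate $x$ increases strictly up to time $\tau+2$, and the argument increases strictly afterwards. This gives the following facts.

\begin{itemize}
\item[(a)] The curve $\gamma=(x,y)$ is smooth and injective, with $y>0$, $|\dot y|\leq y$ and $|\gamma|/24\leq|\dot\gamma|\leq|\gamma|$. For $t\geq\tau+2$ we have $|\dot\gamma|\leq|\gamma|/4$.
\item[(b)] As long as $x>0$, both $|\gamma|$ and the slope are nondecreasing. We have $|\gamma|\leq CA$ for all $t$, and $|\gamma|\geq e^{18}RA$ on $[\tau,\tau+14]$.
\item[(c)] For $t\geq\tau+14$ we have $x<0$. The slope is then at most $\frac12e^{-(t-\tau-14)/8}$, and hence at most $C|\gamma(t)|/A$.
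\end{itemize}

The reference trajectories are
$$
\gamma_k^\pm(t)=S_k^\pm\gamma(t-k\tau),\qquad k\geq0,\quad t\geq0.
$$
We call the pair $\gamma_k^\pm$ the $k$-th \emph{generation}, $t-k\tau$ its \emph{age}, and $[k\tau,(k+1)\tau]$ the $k$-th \emph{stage}. Note that
\begin{equation}\label{out}
\gamma_k^\pm(t)=(\xi(t),\pm\lambda^{-k}Re^t),\qquad t\leq(k+1)\tau+1.
\end{equation}
During stage $j$, the $j$-th pair separates at the maximal rate, and all later generations lie on the segment between its members. The following lemma is proved in Appendix \ref{SA}.

\begin{lemma}\label{adm}
There is $u^*\in\mathcal F$ on $[0,\infty)$ with $u^*(t,0)=0$ and $u^*(t,\gamma_k^\pm(t))=\dot\gamma_k^\pm(t)$ for all $k$ and $t$.
\end{lemma}

\subsection{The cost function}

We construct $L$ together with two calibrations. The first one, $v$, is global and shows that generation $k$ moves optimally after time $k\tau$. The second one, $\phi$, controls its earlier motion, but only among paths in the cone
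$$
\mathcal K=\{x\geq2,\ |y|\leq2x\}.
$$
Let $D(t)$ be the closed ball in $\mathbb R^d$ with center $\gamma(t)$ and radius $\xi(t)/20$.

\begin{lemma}\label{cost}
There are a function $L$ as in Assumption \ref{ass}, a smooth function $v$ on $\mathbb R^d$ with $v(0)=0$, and a smooth function $\phi$ on $\mathcal K$ with the following properties.
\begin{itemize}
\item[(i)] If $z,u\in\mathbb R^d$ satisfy \eqref{speed}, then $L(z)+|u|^2\geq-\nabla v(z)\cdot u$. If also $z\in\mathcal K$, then $L(z)+|u|^2\geq\nabla\phi(z)\cdot u$.
\item[(ii)] If \eqref{speed} holds and $z\in S_k^\pm D(t)$ with $k\geq0$ and $0\leq t\leq\tau$, then
$$
L(z)+|u|^2+\nabla v(z)\cdot u\geq cA^2e^{-2t}|u-F(z)|^2.
$$
\item[(iii)] The function $\phi+v$ is constant on each ball $S_k^\pm D(0)$, $k\geq0$. The cost $\mathcal J_k=\int_0^\infty\big(L(\gamma_k^\pm)+|\dot\gamma_k^\pm|^2\big)dt$ is the same for both signs, and
$$
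\mathcal J_k=(\phi+v)(\gamma_k^\pm(k\tau))-\phi(\gamma_k^\pm(0))\leq C\tau A^{2k+2}.
$$
\end{itemize}
\end{lemma}

The weight $A^2e^{-2t}$ in (ii) makes a given relative error in the velocity equally expensive throughout the stage. This will lead to the sharp exponents.

\begin{proof}
\emph{Step 1: disjoint tubes.} Put
$$
U=\bigcup_{-4\leq t\leq\tau}B\big(\gamma(t),\xi(t)/10\big),\qquad\Lambda=\gamma([\tau,\tau+15]),
$$
and let $\rho(z)=\log(|z|/|\gamma(0)|)$ and $\sigma(z)=y_1e^{-\xi^{-1}(x)}/R$. On the ball with parameter $t$, the inequalities $h\geq\frac12$ and $\xi(t)\leq Re^t$ give
\begin{equation}\label{ball}
|\xi^{-1}(x)-t|<\tfrac14,\qquad|\rho-t|<\tfrac12,\qquad\tfrac12<\sigma<2.
\end{equation}
Together with (b), this shows that $\gamma(t)\in U$ only if $-5<t<\tau+1$.

Consider the copies of $U$ and of $\gamma(\mathbb R)$ under $S_k^\pm$, $k\in\mathbb Z$. We have $\sigma\circ S_k^\pm=\pm\lambda^{-k}\sigma$, and $\sigma=1$ on the outgoing part of $\gamma$. So the copies of $U$ are disjoint, and each avoids the outgoing parts of the other curves. It also avoids their parts of age at least $\tau+14$, where $x<0$.

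It remains to consider $\Lambda$. This arc lies inside a shell $cA<|z|<CA$. Its slope is at least $c$, and at least $\lambda$ where $x>0$. The copies with $k<0$ do not reach the shell. In the shell, the copies with $k>0$ have slope at most $2$ where $x>0$, and at most $C/A$ elsewhere, by (c). The reflected copies lie in $\{y_1<0\}$. Thus $\Lambda$ has positive distance from all other copies of $U$ and $\gamma(\mathbb R)$.

We can therefore choose a thin open neighborhood $U'\subset\{y_1>0\}$ of $\Lambda$ such that the tubes $S_k^\pm(U\cup U')$ are disjoint and each meets only its own curve. We take it so thin that the parameter $\pi(z)$ of the point of $\gamma$ nearest to $z$ is smooth on $U'$ and larger than $\tau-1$. The tubes with $k\geq0$ form a locally finite family and avoid the $x$-axis.

\emph{Step 2: a weight $g$ and the function $\phi$.} Take a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathcal K$ and vanishes outside $\{x\geq1,\ |y|\leq3x\}$. Take smooth $a,b:\mathbb R\to[0,1]$ with
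\begin{align*}
&a=1\text{ on }[-1,\tau-70],&&\operatorname{supp}a\subset(-2,\tau-69),\\
&b=1\text{ on }[-5,-3],&&\operatorname{supp}b\subset(-6,-2).
\end{align*}
Let $w=A^2(a+C_*\tau b)$, where $C_*$ is independent of $\tau$ and is fixed in Step 3. Define
$$
g(z)=\frac{\chi(z)}{|z|^2}\sum_{k\geq0}A^{2k}w\big(\rho(A^{-k}z)\big),\qquad
\phi(z)=\Phi(z)+2\sum_{k\geq0}A^{2k}\int_{-\infty}^{\rho(A^{-k}z)}w(s)\,ds.
$$
The $k$-th term of $g$ is supported where $\rho-k(\tau-20)\in(-6,\tau-69)$, and these sets are disjoint. So $g$ is smooth, bounded and nonnegative, and $g=0$ for $|z|\leq1$.

If $|y|\leq2x$ and $w(\rho(z))\neq0$, then $-7<\log(x/R)<\tau-68$, and hence $F(z)=z$. By scaling,
\begin{equation}\label{phi}
gF=gz\quad\text{and}\quad\nabla\phi=2(1+g)F\qquad\text{on }\mathcal K.
\end{equation}
We also have
\begin{equation}\label{gU}
g(S_k^\pm z)=\frac{w(\rho(z))}{|z|^2}\quad\text{and}\quad w(\rho(z))\,(F(z)-z)=0\qquad(z\in U,\ k\geq0).
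\end{equation}
To see this, use \eqref{ball} on the ball with parameter $t$. For $t\leq\tau-60$, the ball lies in $\mathcal K$ and only the $k$-th term of $g$ can be nonzero. For $\tau-60\leq t\leq\tau-30$, all terms vanish. For $t\geq\tau-30$, we have $w(\rho)=0$, and the cutoff $\chi$ vanishes because the slope of $\gamma(t)$ is at least $e^{10}$.

\emph{Step 3: the function $v$.} Let $\ell(t)=2\int_t^\infty|\dot\gamma|^2ds$, and define
$$
v_0=\frac{x^2+2|y|^2}8,\qquad v_1=c_1-\Phi-2A^2\int_{-\infty}^\rho a(s)\,ds\ \text{ on }U,\qquad v_2=\ell\circ\pi\ \text{ on }U'.
$$
The number $c_1$ is determined by $v_1(\gamma(\tau))=\ell(\tau)$. Since $\ell(\tau)\leq CA^2$, we get from \eqref{gU}
\begin{equation}\label{v1}
|v_1|\leq C\tau A^2,\qquad\nabla v_1=-2\Big(1+\frac{A^2a(\rho)}{|z|^2}\Big)F\qquad\text{on }U.
\end{equation}
At $\gamma(t)$, each of the three functions has value $\ell(t)$ and gradient $-2\dot\gamma(t)$ in the following range: $|t-\tau|\leq1$ for $v_1$, $\gamma(t)\in U'$ for $v_2$, and $t\geq\tau+14$ for $v_0$.

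Choose a cutoff $\zeta_1\in C_c^\infty(U)$ that equals $1$ near $\bigcup_{-3\leq t\leq\tau}D(t)$, with $|\nabla\zeta_1|\leq C$. Choose a cutoff $\zeta_2\in C_c^\infty(U')$ that equals $1$ near $\Lambda$. On $U\cup U'$ set
$$
v=\zeta_1v_1+(1-\zeta_1)\big(\zeta_2v_2+(1-\zeta_2)v_0\big).
$$
Extend $v$ to the tubes with $k\geq0$ by $v\circ S_k^\pm=A^{2k}v$, and put $v=v_0$ elsewhere. Then $v$ is smooth and $|\nabla v|\leq C'|z|$. The glued functions agree to first order along the curve, so
\begin{equation}\label{vlate}
\nabla v(\gamma_k^\pm(t))=-2\dot\gamma_k^\pm(t),\qquad t\geq(k+1)\tau.
\end{equation}
For $0\leq t\leq\tau$ we have $b(\rho)=0$ on $D(t)$. Hence \eqref{gU} and \eqref{v1} give
\begin{equation}\label{vmid}
\nabla v=-2(1+g)F\qquad\text{on }S_k^\pm D(t),\quad0\leq t\leq\tau.
\end{equation}
Finally, we claim that
\begin{equation}\label{vearly}
|\nabla v|\leq2(1+g)|F|\qquad\text{near }\gamma_k^\pm(t),\quad0\leq t\leq k\tau.
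\end{equation}
At ages up to $-5$ we have $v=v_0$ nearby, and $|\nabla v_0|\leq|z|/2\leq|F|$. At ages in $[-3,0]$ the claim follows from \eqref{gU} and \eqref{v1}. At ages in $(-5,-3)$ we rescale to $k=0$. There $|\nabla v|\leq C\tau A^2$ with $C$ independent of $C_*$, while $b(\rho)=1$ gives $g|F|\geq cC_*\tau A^2$. We fix $C_*$ so large that \eqref{vearly} holds.

\emph{Step 4: the function $L$.} Put
$$
L_0=g|z|^2+\max\Big\{\frac{|\nabla v|^2}{4(1+g)},\ \chi(1+g)|F|^2,\ 10^{-3}|z|^2\Big\},
$$
where the second entry is zero for $x\leq1$. Then $10^{-3}|z|^2\leq L_0\leq C_L|z|^2$ for some $C_L$.

Near the points $\gamma_k^\pm(t)$ of age at most $\tau$, the maximum equals $(1+g)|F|^2$, by \eqref{vmid} and \eqref{vearly}. Near the points of age at least $\tau$, we have $\chi=g=0$, and the maximum equals $|\nabla v|^2/4$ by \eqref{vlate} and (a).

Let $\Gamma$ be the closure of the union of the reference trajectories. Its remaining points lie on the $x$-axis and have $x\geq R$ or $x\leq0$. Near them $v=v_0$, and the maximum is the second or the first entry, respectively. Thus $L_0$ is smooth on an open set containing $\Gamma$. Take a smooth $\zeta:\mathbb R^d\to[0,1]$ supported in this set and equal to $1$ on $\Gamma$, and define
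$$
L=\zeta L_0+(1-\zeta)C_L|z|^2.
$$
This function satisfies Assumption \ref{ass} and $L\geq L_0$, with equality on $\Gamma$.

If \eqref{speed} holds, then $g|z|^2\geq g|u|^2$. Completing squares, we obtain
\begin{align*}
L+|u|^2+\nabla v\cdot u&\geq(1+g)\Big|u+\frac{\nabla v}{2(1+g)}\Big|^2&&\text{on }\mathbb R^d,\\
L+|u|^2-\nabla\phi\cdot u&\geq(1+g)|u-F|^2&&\text{on }\mathcal K.
\end{align*}
This proves (i). By \eqref{vmid}, part (ii) follows from $1+g\geq cA^2e^{-2t}$ on $S_k^\pm D(t)$. For $t\leq\tau-71$, this bound holds by \eqref{gU}, because $a(\rho)=1$ and $|z|\leq Ce^t$ on $D(t)$. For larger $t$, it holds because $A^2e^{-2t}\leq C$.

By \eqref{phi} and \eqref{vmid}, $\phi+v$ is constant on $S_k^\pm D(0)$. Along $\gamma_k^\pm$, the running cost is $2(1+g)|F|^2$ up to age $\tau$, and $2|\dot\gamma_k^\pm|^2$ afterwards. So it equals $\frac d{dt}\phi(\gamma_k^\pm)$ for $t\leq k\tau$, and $-\frac d{dt}v(\gamma_k^\pm)$ for $t\geq k\tau$. This gives the formula for $\mathcal J_k$. The bound follows from \eqref{v1}, $\phi\geq0$ and $\int w\leq C\tau A^2$, since only the terms of index at most $k$ contribute to $\phi(\gamma_k^\pm(k\tau))$.
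\end{proof}

\section{Failure of the turnpike property for higher moments}\label{S4}

From now on, $L$ is the function of Lemma \ref{cost}. We first show that a generation which moves almost optimally carries all later generations with it. Then we show that releasing them costs more than it saves.

\subsection{Estimate for a single stage}

Let $u\in\mathcal F$ be defined on $[0,T]$, and extend it by $u=-z$ for $t>T$. Let $Z_k^\pm$ be the trajectory of $u$ that starts from $\gamma_k^\pm(0)=R(1,\pm\lambda^{-k})$. We introduce the normalized excess cost and the normalized error
\begin{align*}
E_k&=A^{-2k-2}\Big(\frac12\sum_\pm\int_0^\infty\big(L(Z_k^\pm)+|\dot Z_k^\pm|^2\big)dt-\mathcal J_k\Big),\\
r_j&=A^{-j}\sup_{k\geq j,\,\pm}|Z_k^\pm(j\tau)-\gamma_k^\pm(j\tau)|.
\end{align*}
Then $r_0=0$, and $E_k\geq-C\tau$ by Lemma \ref{cost}(iii). We call stage $j$ \emph{good} if
$$
|Z_k^\pm(t)-\gamma_k^\pm(t)|\leq\xi(t)/20\qquad\text{for all }k\geq j\text{ and }t\in[j\tau,(j+1)\tau].
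$$

\begin{lemma}\label{stage}
Suppose that all stages before stage $j$ are good. Then $E_j\geq0$. If moreover
$$
\eta_j:=\tau^2\big(r_j+E_j^{1/4}\big)\leq1,
$$
then stage $j$ is good and $r_{j+1}\leq\eta_j$.
\end{lemma}

\begin{proof}
On $[0,j\tau]$, the curve $\gamma_j^\pm$ has slope at most $1$. So $Z_j^\pm$ stays in $\mathcal K$ during this time, and $Z_j^\pm(j\tau)\in S_j^\pm D(0)$. We integrate the inequality for $\phi$ over $[0,j\tau]$. Lemma \ref{cost}(iii) and $Z_j^\pm(t)\to0$ then give
\begin{equation}\label{excess}
A^{2j+2}E_j\geq\frac12\sum_\pm\int_{j\tau}^\infty\Big(L(Z_j^\pm)+|\dot Z_j^\pm|^2+\nabla v(Z_j^\pm)\cdot\dot Z_j^\pm\Big)dt.
\end{equation}
The integrand is nonnegative, so $E_j\geq0$.

Now let $\eta_j\leq1$. For $0\leq t\leq\tau$, put $Y^\pm(t)=A^{-j}Z_j^\pm(j\tau+t)$ and
$$
\Delta=e^{-t}\sum_\pm|Y^\pm-\gamma_0^\pm|,\qquad\omega=e^{-t}\sum_\pm|\dot Y^\pm-F(Y^\pm)|.
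$$
Let $t^*\leq\tau$ be the largest time up to which $Y^\pm(t)\in S_0^\pm D(t)$ for both signs. By \eqref{excess} and Lemma \ref{cost}(ii),
\begin{equation}\label{omega}
\int_0^{t^*}\omega^2dt\leq CE_j.
\end{equation}
For $t\leq\tau-61$, the field $F$ is the identity on these balls. Hence
$$
\dot\Delta\leq\omega+C\,\mathbf 1_{[\tau-61,\tau]}\,\Delta\qquad\text{a.e. on }[0,t^*],
$$
and Gronwall's inequality gives
\begin{equation}\label{Delta}
\Delta\leq C\big(r_j+\sqrt{\tau E_j}\big)\leq C\tau^{-3/2}\eta_j.
\end{equation}
Since $\xi(t)\geq Re^t/\lambda$ on $[0,\tau]$ and $\tau$ is large, it follows that $t^*=\tau$.

Next, let $Y(t)=A^{-j}Z_k^\pm(j\tau+t)$ for some $k>j$ and one of the signs. By \eqref{out}, its rescaled reference trajectory is $(1-\beta)\gamma_0^-+\beta\gamma_0^+$ with a constant $\beta\in[0,1]$. Put $\bar Y=(1-\beta)Y^-+\beta Y^+$. We have the identity
$$
|Y-\bar Y|^2=(1-\beta)|Y-Y^-|^2+\beta|Y-Y^+|^2-\beta(1-\beta)|Y^+-Y^-|^2,
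$$
and the same identity for the velocities. Since $u$ is $1$-Lipschitz, subtraction gives
$$
|\dot Y-\dot{\bar Y}|^2\leq|Y-\bar Y|^2+\Sigma,\qquad\Sigma:=|Y^+-Y^-|^2-|\dot Y^+-\dot Y^-|^2\geq0.
$$
Write $Y^+-Y^-=(\hat x,\hat y)$. Then $|\hat x|\leq e^t\Delta$ and $|\hat y|\leq Ce^t$. The $y$-component of $\dot Y^+-\dot Y^-$ differs from $\hat y$ by at most $e^t\omega$. Therefore $\Sigma\leq e^{2t}(\Delta^2+C\omega)$, and
$$
\frac d{dt}\big(e^{-t}|Y-\bar Y|\big)\leq\Delta+C\sqrt\omega.
$$
By \eqref{omega}, \eqref{Delta} and H\"older's inequality,
$$
e^{-t}|Y-\bar Y|\leq2r_j+C\tau^{-1/2}\eta_j+C\tau^{3/4}E_j^{1/4}\leq C\tau^{-1/2}\eta_j.
$$
We combine this with \eqref{Delta}. For large $\tau$, all $k\geq j$ and $0\leq t\leq\tau$, we obtain
$$
A^{-j}\big|Z_k^\pm(j\tau+t)-\gamma_k^\pm(j\tau+t)\big|\leq\eta_je^t/\lambda.
$$
The right-hand side is at most $\xi(t)/R$, so stage $j$ is good. At $t=\tau$ it equals $A\eta_j$, so $r_{j+1}\leq\eta_j$.
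\end{proof}

\subsection{Estimate for the optimal solution}

In each stage the scale grows exponentially in $\tau$, while Lemma \ref{stage} loses only a power of $\tau$. We can therefore choose a mass ratio close to $A^2$. Set
$$
M=\tau^{10}A^2,\qquad q=A^2/M=\tau^{-10}.
$$

\begin{lemma}\label{chain}
There is a constant $C_3$, depending on $\tau$, with the following property. Let $n\geq1$. Let $\nu_0$ be a probability measure with mass $m_k/2$ at each of the points $\gamma_k^\pm(0)$ and with its remaining mass at the origin. Suppose that
$$
m_k\leq M^{-k}\ \text{ for all }k,\qquad m_k\geq\tfrac14M^{-k}\ \text{ for }k<n,\qquad q^n>C_3e^{-\alpha T}.
$$
Then the stages $0,\dots,n-1$ are good for every $e^{-\alpha T}$-optimal control of $\mathcal Q(0,T,\nu_0)$.
\end{lemma}

\begin{proof}
By comparison with $u^*$, the cost of the control on $[0,T]$ is at most $\sum_km_k\mathcal J_k+e^{-\alpha T}$. By Lemma \ref{L2}, its extension to $(T,\infty)$ costs at most $C'e^{-\alpha T}$. The mass starting at the origin has nonnegative cost. Hence, for a suitable $C_3$,
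\begin{equation}\label{total}
\sum_km_kA^{2k}E_k\leq C_3e^{-\alpha T}<q^n.
\end{equation}

We apply Lemma \ref{stage} for $j=0,1,\dots,n-1$ in turn. Suppose that the condition $\eta_j\leq1$ fails for the first time at $j=l-1$, where $1\leq l\leq n$. Then $E_0,\dots,E_{l-1}\geq0$, and the recursion for $r_j$ gives
$$
1<\eta_{l-1}\leq\sum_{j<l}\tau^{2(l-j)}E_j^{1/4}.
$$
For some $j<l$, the $j$-th term exceeds $2^{-(l-j)}$. For this $j$,
$$
m_jA^{2j}E_j\geq\tfrac14q^j(16\tau^8)^{-(l-j)}=\tfrac14q^l\Big(\frac{\tau^2}{16}\Big)^{l-j}\geq\frac{\tau^2}{64}\,q^l.
$$
The other terms of \eqref{total} with $k<l$ are nonnegative. The terms with $k\geq l$ add up to at least $-C\tau q^l$. For large $\tau$, the sum is therefore at least $q^l\geq q^n$, a contradiction.
\end{proof}

\subsection{The lower bounds}

Given $\varepsilon>0$, we fix $\tau$ so large that all previous statements hold and
\begin{equation}\label{eps}
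\frac{20+5\log\tau}\tau\leq\varepsilon.
\end{equation}
This determines $L$, which we rescale as in Remark \ref{scaling} if $C_B\neq1$. The initial distribution is
\begin{equation}\label{mu0}
\mu_0=\sum_{k\geq0}\frac{\bar m_k}2\Big(\delta_{\gamma_k^+(0)}+\delta_{\gamma_k^-(0)}\Big),\qquad\bar m_k=\Big(1-\frac1M\Big)M^{-k}.
\end{equation}
It is supported in $B(0,2R)$. Since Assumption \ref{ass} holds, all optimal solutions below satisfy the turnpike estimate \eqref{HZ}. We begin with the particle system.

\begin{theorem}\label{thmN}
Let $d\geq2$, $C_B>0$ and $\varepsilon>0$. Let $P=0$ and $\Psi(u)=|u|^2$, and let $L$ be the cost constructed above for these parameters. There are constants $c',C'>0$ and initial data $z^0\in B(0,2R)^N$, $N\geq4$, whose empirical measures converge to $\mu_0$, such that for $T\geq C'\log N$ every optimal solution of $\mathcal Q_N(0,T,z^0)$ satisfies
$$
\max_{0\leq t\leq T}\ \max_{1\leq i\leq N}|z_i(t)|\geq c'N^{1/2-\varepsilon}.
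$$
\end{theorem}

\begin{proof}
Place $\lfloor N\bar m_k/2\rfloor$ particles at each point $\gamma_k^\pm(0)$, and the remaining particles at the origin. The masses $m_k=\frac2N\lfloor N\bar m_k/2\rfloor$ are at most $\bar m_k$ and converge to $\bar m_k$. So the empirical measures converge to $\mu_0$.

Define $n\geq0$ by $4M^n\leq N<4M^{n+1}$. For $k\leq n$ we have $N\bar m_k/2\geq1$, and hence $m_k\geq\bar m_k/2\geq M^{-k}/4$. Moreover, $q^{n+1}\geq1/(MN)$ and $n\tau\leq\log N$. If $C'$ is large, then $n\tau\leq T$, and stage $n$ is good by Lemma \ref{chain}. Thus
$$
|Z_n^\pm(n\tau)|\geq\tfrac12\xi(n\tau)\geq A^n\geq A^{-1}(N/4)^{\log A/\log M}.
$$
Finally, \eqref{eps} gives
$$
\frac{\log A}{\log M}\geq\frac{\tau-20}{2\tau+10\log\tau}\geq\frac12-\varepsilon.
$$
This proves the theorem.
\end{proof}

The corresponding result for the mean-field problem concerns all higher moments at once.

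\begin{theorem}\label{thmMF}
Let $d$, $C_B$, $\varepsilon$, $P$, $\Psi$ and $L$ be as in Theorem \ref{thmN}, and let $\mu_0$ be given by \eqref{mu0}. There are $c,T_0>0$ and $\theta\in(0,1)$ such that for $T\geq T_0$ every optimal solution of $\mathcal Q(0,T,\mu_0)$ satisfies
$$
\mathcal W_p(\mu(t),\delta_0)\geq c\,e^{(1-2/p-\varepsilon)C_Bt}\qquad\text{for all }2\leq p\leq\infty\text{ and }0\leq t\leq\theta T.
$$
\end{theorem}

\begin{proof}
Put
$$
\theta=\min\Big\{\frac12,\ \frac{\alpha\tau}{2\log(1/q)}\Big\},\qquad n=\lfloor\theta T/\tau\rfloor+1.
$$
Then $q^n\geq qe^{-\alpha T/2}>C_3e^{-\alpha T}$ for large $T$. By Lemma \ref{chain}, the stages $0,\dots,n-1$ are good.

Let $t\leq\theta T$ and $j=\lfloor t/\tau\rfloor$. Generation $j$ has mass at least $\frac12M^{-t/\tau}$, and
$$
|Z_j^\pm(t)|\geq\tfrac12\xi(t)\geq\tfrac12Re^t\lambda^{-j-1}\geq c\,e^{(1-20/\tau)t}.
$$
Since $\log M\leq2\tau+10\log\tau$, we obtain
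$$
\mathcal W_p(\mu(t),\delta_0)\geq c\exp\Big[\Big(1-\frac2p-\frac{20}\tau-\frac{10\log\tau}{p\tau}\Big)t\Big].
$$
The claim follows from $p\geq2$ and \eqref{eps}.
\end{proof}

For a given $p>2$, the choice $\varepsilon<1-2/p$ yields a problem in which the second moment decays exponentially and the $p$-th moment grows exponentially on $[0,\theta T]$.

\begin{remark}
The estimate for the control in \cite[Theorem 4.5]{HZ} does not extend to $p>2$ either. If stage $j$ is good, then $Z_j^\pm$ travels a distance of at least $\xi(j\tau)$ during $[j\tau,j\tau+1]$. For $C_B=1$ and $j\tau+1\leq\theta T$, the proof above therefore gives
$$
\int_{j\tau}^{j\tau+1}\|u(t,\cdot)\|_{L^p(\mu(t))}\,dt\geq c\,e^{(1-2/p-\varepsilon)j\tau}.
$$
\end{remark}

\begin{remark}
Both proofs apply to all $e^{-\alpha T}$-optimal controls. For fixed $T$, the trajectories and the cost depend continuously on the initial positions and on the kernel, uniformly in $u\in\mathcal F$. So the lower bounds persist, with half the constants $c$ and $c'$, under three small changes: mollifying $\mu_0$, giving the particles distinct initial positions, and adding a kernel with $P(0)=0$ and a small Lipschitz constant. The allowed size of these changes depends on $T$.
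\end{remark}

\begin{remark}
The construction uses a second dimension to let the heavy particles return, and it uses a nonconvex $L$. It does not decide the case $d=1$, or the case of the cost $|z|^2+|u|^2$ with a nonlinear kernel.
\end{remark}

\appendix
\section{Proof of Lemma \ref{adm}}\label{SA}

Fix $t\geq0$. We assign the velocity $\dot\gamma_k^\pm(t)$ to the point $\gamma_k^\pm(t)$, and the velocity $0$ to the origin. We claim that any two of these points $z,z'$, with velocities $u,u'$, satisfy
\begin{equation}\label{lip}
|u-u'|\leq|z-z'|.
\end{equation}
If one point is the origin, or if both belong to the same generation, this follows from (a). For different generations, we distinguish four phases:
\begin{center}
\begin{tabular}{lll}
phase&age&velocity\\\hline
outgoing&$(-\infty,\tau+1]$&$u=(h(t)x,y)$\\
braking&$[\tau+1,\tau+2]$&$u=\vartheta z$, \ $\frac18\leq\vartheta\leq1$\\
turning&$[\tau+2,\tau+14]$&$|u|\leq|z|/4$\\
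returning&$[\tau+14,\infty)$&$u=-(x/8,y/4)$
\end{tabular}
\end{center}
Two outgoing points, or two returning points, move by the same linear map of norm at most $1$. So \eqref{lip} holds for them.

At most one generation $k$ is braking or turning. Its points satisfy $|z|\geq e^{18}RA^{k+1}$ by (b). The later generations then satisfy $|z'|\leq\sqrt2e^{14}RA^{k+1}$, and the earlier ones satisfy $|z'|\leq CA^k$. In both cases $|z'|\leq|z|/8$. If $z$ is turning, then
$$
|u-u'|\leq|z|/4+|z'|\leq|z|-|z'|\leq|z-z'|.
$$
If $z$ is braking and $z'$ is outgoing, then $h(t)=1$ and $u'=z'$. The function $\vartheta\mapsto|\vartheta z-z'|^2$ is nondecreasing for $\vartheta\geq\frac18$, which gives \eqref{lip}.

It remains to treat an outgoing or braking point $z$ and a returning point $z'$. The product of their slopes is at most $\frac12$. Indeed, if the age of $z$ is at most $\tau-60$, the slopes are at most $1$ and $\frac12$. Otherwise, the slope of $z$ is at most $\lambda$ and the age of $z'$ is at least $2\tau-60$. By (c), the slope of $z'$ is then at most $1/(2\lambda)$ for large $\tau$.

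Write $u=(\vartheta_1x,\vartheta_2y)$ with $\vartheta_1,\vartheta_2\in[0,1]$. Since $x>0>x'$,
$$
u\cdot u'-z\cdot z'=\Big(1+\frac{\vartheta_1}8\Big)|xx'|-\Big(1+\frac{\vartheta_2}4\Big)y\cdot y'\geq|xx'|-\frac54|y||y'|\geq0.
$$
Together with $|u|\leq|z|$ and $|u'|\leq|z'|$, this proves \eqref{lip}.

By Kirszbraun's theorem \cite{Ki}, a $1$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a $1$-Lipschitz extension to $\mathbb R^d$. The $1$-Lipschitz maps fixing the origin form a compact metrizable space under locally uniform convergence. For each $t$, the extensions of our velocities form a nonempty subset of this space, and the resulting set-valued map has closed graph. By the Kuratowski--Ryll-Nardzewski theorem \cite{KRN}, such a map has a measurable selection $t\mapsto u^*(t,\cdot)$. This is the required control.\qed

\begin{thebibliography}{99}

\bibitem{BR1} B. Bonnet and F. Rossi. Intrinsic Lipschitz regularity of mean-field optimal controls. \emph{SIAM J. Control Optim.}, 59, 2021. arXiv:1908.04183.

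\bibitem{BR2} B. Bonnet and F. Rossi. Variance optimization and control regularity for mean-field dynamics. arXiv:2105.01158, 2021.

\bibitem{BCST} B. Bonnet-Weill, G. Colombo, D. Shishmintsev, and E. Tr\'elat. Exponential turnpike theorems for nonlinear deterministic meanfield optimal control problems. arXiv:2603.23303, 2026.

\bibitem{Ci} K. J. Ciosmak. Leaves decompositions in Euclidean spaces. \emph{J. Math. Pures Appl.}, 154, 2021.

\bibitem{EGPZ} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin, and E. Zuazua. Turnpike in Lipschitz-nonlinear optimal control. \emph{Nonlinearity}, 35, 2022. arXiv:2011.11091.

\bibitem{FS} M. Fornasier and F. Solombrino. Mean-field optimal control. \emph{ESAIM Control Optim. Calc. Var.}, 20, 2014. arXiv:1306.5913.

\bibitem{GHS} M. Gugat, M. Herty, and C. Segala. The turnpike property for mean-field optimal control problems. arXiv:2303.02005, 2023.

\bibitem{HZ} M. Herty and Y. Zhou. Exponential turnpike property for particle systems and mean-field limit. \emph{European J. Appl. Math.}, 36:993--1011, 2025. Statement numbers refer to arXiv:2406.17127.

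\bibitem{HZ2} M. Herty and Y. Zhou. Turnpike property for hierarchical optimal control problems: from particle systems to hydrodynamic equations. arXiv:2510.15401, 2025.

\bibitem{Ki} M. D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22:77--108, 1934.

\bibitem{KRN} K. Kuratowski and C. Ryll-Nardzewski. A general theorem on selectors. \emph{Bull. Acad. Polon. Sci.}, 13:397--403, 1965.

\bibitem{TZ} E. Tr\'elat and E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. \emph{J. Differential Equations}, 258:81--114, 2015.

\end{thebibliography}

\end{document}
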